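\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FB}{\mathrm{FB}_C}
\newcommand{\TV}{\mathrm{TV}}

\title{How Much Self-Knowledge Defeats Persuasion in Team Formation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Hssaine and Banerjee showed that a principal who knows agents' binary abilities can persuade them to form better two-member teams if they know nothing about themselves, but not if they know their own abilities. They left partial awareness open. We determine how far their impossibility result extends when each agent privately sees a noisy score, which the principal may ask her to report. For strictly concave utilities, we exhibit a family of scores along which the principal passes abruptly from the first-best within each cluster of agents to no gain at all. The example is tight: if some cluster has at least four agents, every score that defeats persuasion is at least as informative as the critical one. For arbitrary scores, we give a formula for a fraction of the within-cluster first-best gain that is asymptotically attainable. This fraction is optimal when all priors are at most $1/2$, and its analogue for strictly convex utilities is optimal for all priors. We compute its exact worst case over scores of a given accuracy, which stays above a positive constant up to an explicit threshold and is zero beyond it.

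\section{Introduction}

An instructor has learned from a placement test which of her students are strong. Each is strong with probability one half, and a pair with zero, one or two strong members earns $0$, $3$ or $5$ points. She therefore wants mixed pairs, but the students choose their own partners. Hssaine and Banerjee~\cite{HB} showed that a well-designed announcement gets her as many mixed pairs as the class allows, provided that students know nothing about their own ability. If they know it exactly, nothing that they would all agree to beats random pairing. Real students lie in between. Suppose that each has a private hunch about herself: a weak student's hunch is a uniform random number, and a strong student's is the larger of two. This lets her guess her own ability $62.5\%$ of the time. How much can the instructor still achieve?

We show that she can achieve nothing, even if she first questions the students in private. In a large class, on the other hand, she can secure more than half of the first-best gain under \emph{any} hunch that is right at most $31/54\approx57.4\%$ of the time. The constant $31/54$ is exact: at any higher bound on accuracy, some hunch leaves her with no gain.

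The cause is adverse selection. A scheme that mixes teams offers each student a trade: a worse partner if she is strong, in exchange for a better partner if she is weak. The students who like this trade most are the least likely to be strong, so they contribute least to it. Although no money changes hands, the instructor is running a market for lemons~\cite{Akerlof}.

\subsection{Overview of Model and Results}

We use the model of~\cite{HB}. There are $n$ agents with independent binary types, divided into $K$ clusters by their public priors. The principal sees the types and seeks a stable, Pareto improving matching into pairs. We add a private score for each agent, as proposed in~\cite[Section~6]{HB}, and describe it by a convex \emph{awareness curve} $R$. Let $\rho$ be the marginal value of a team's second strong member divided by that of its first. Our results are as follows.
\begin{enumerate}
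\item For \emph{strictly concave} utilities ($\rho<1$):
\begin{enumerate}[(i)]
\item The principal can obtain an explicit fraction $V(R)$ of the within-cluster first-best gain, up to an additive $O(\sqrt{Kn})$. Up to the same error, this is optimal when all priors are at most $1/2$ (Theorem~\ref{thm:value}).
\item For $R(s)=s^\kappa$ and any priors, the within-cluster first-best is feasible if $\kappa\le1/\rho$, and no gain is possible if $\kappa>1/\rho$. If some cluster has at least four agents, every score that rules out a gain is at least as informative as $s^{1/\rho}$ (Theorem~\ref{thm:critical}).
\item We find the infimum of $V(R)$ over scores of total variation at most $\Delta$. It jumps from a positive constant to zero at $\Delta=(1-\rho)\rho^{\rho/(1-\rho)}$ (Theorem~\ref{thm:frontier}).
\end{enumerate}
\item For \emph{strictly convex} utilities the same results hold with the roles of the types exchanged, and the formula is asymptotically exact for all priors (Theorem~\ref{thm:convex}).
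\item Hssaine and Banerjee suggested that, for strictly concave utilities, the principal can do much better than their \emph{Cluster First Best} scheme when agents do not know each other's clusters. If she observes these hidden clusters, she can at least halve its asymptotic loss, and this factor is tight. If she does not, the suggestion can fail (Theorem~\ref{thm:hidden}).
\end{enumerate}
Section~\ref{sec:teams} extends the formula and the example to larger teams, for one cluster and one family of utilities.

\subsection{Related work}

The closest work is~\cite{HB}, which brought Bayesian persuasion~\cite{KG} to team formation and treated the two extremes of awareness. We use its \emph{First Best} scheme as a building block, and identity~\eqref{eq:transfer} below is the accounting behind its impossibility theorem. Shaki, Gan and Kraus~\cite{SGK} study the complexity of persuasion in two-sided stable matching, with agents who start without private information. Persuasion of one privately informed receiver, including by mechanisms that ask for a report, is studied in~\cite{KMZL,GS}. We know of no earlier analysis of partial awareness in the model of~\cite{HB}.

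We reduce our problem to bargaining with an informed seller, which Samuelson~\cite{Samuelson} analyzed. Lemma~\ref{lem:lemons} is a version of that classical analysis, using the envelope argument of Myerson~\cite{Myerson}, and we claim no novelty for it. Its no-trade condition has a counterpart in insurance~\cite{Hendren}. Our opening example reduces to Akerlof's numerical example~\cite{Akerlof}. Levin~\cite{Levin} showed that trade need not be monotone in the seller's information.

Our extremal curves make a continuum of posted prices equally good. This idea appears in the work of Roesler and Szentes~\cite{RS} and of Kartik and Zhong~\cite{KZ}, who characterize the payoffs of a pricing game across information structures. Dobzinski et al.~\cite{DEGST} relate welfare approximation in bilateral trade to how much of her own value each trader observes. Durvasula and Roughgarden~\cite{DR} study the efficiency of equilibria in lemons markets. Our contributions are the two-way reduction between stable team formation and a lemons market, and the tight bounds in terms of informativeness.

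\section{Preliminaries}

\subsection{Basic Setup}

Cluster $k\in[K]$ has an even number $n_k$ of agents, each of type 1 with probability $p_k\in(0,1)$ and of type 0 otherwise. We write $\theta_i$ and $p_i$ for the type and prior of agent $i$. Each member of a team with $h$ type 1 agents receives $u(h)$. We normalize
\[
u(0)=0,\qquad u(1)=1,\qquad u(2)=1+\rho,\qquad\rho>0 .
\]
Except in Section~\ref{sec:convex}, utilities are strictly concave, that is, $\rho<1$.

\paragraph{Information structure.}
The principal sees all types. Agent $i$ sees only her own score $s_i$. The pairs $(\theta_i,s_i)$ are independent across agents, and the law of the score given the type is the same for everyone.

\begin{definition}
An \emph{awareness curve} is a continuous, convex, nondecreasing function $R:[0,1]\to[0,1]$ with $R(0)=0$. The score of a type 0 agent is uniform on $(0,1)$. The score of a type 1 agent lies in $(0,s)$ with probability $R(s)$, and takes a special value $\top$ with probability $1-R(1)$. If $R(1)=1$, then $\top$ is not a score.
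\end{definition}

Any signal about a binary type can be put in this form by sorting its outcomes by likelihood ratio and breaking ties at random. Signals with finitely many outcomes give piecewise linear curves. The curve $R$ is at least as informative as $\tilde R$ in Blackwell's order if and only if $R\le\tilde R$ pointwise~\cite{Blackwell}. The self-agnostic agents of~\cite{HB} have $R(s)=s$, and the self-aware agents have $R=0$.

Let $r$ be the left derivative of $R$, with $r(0)=0$ and possibly $r(1)=\infty$. It is nondecreasing and left-continuous. An agent with prior $p$ and score $s\in(0,1)$ puts odds $pr(s):(1-p)$ on being of type 1. We write $\EE_\theta$ for expectation over the score of a type $\theta$ agent. The total variation distance between the two score laws is
\[
\TV(R)=\max_s\,\big(s-R(s)\big).
\]
With prior $1/2$, an agent's best guess of her type is right with probability $(1+\TV(R))/2$.

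\paragraph{Information disclosure.}
The principal commits to a \emph{scheme}. Each agent privately reports a score. The scheme then maps the types and reports, measurably and possibly at random, to a public signal that includes a matching. Allowing reports makes our impossibility results stronger, since a scheme may ignore them.

\subsection{Solution Concept}

Without a signal, everyone prefers a partner with a higher prior, whatever her own score. Agents then pair up within clusters, independently of types. We call this the \emph{baseline}.

\begin{definition}\label{def:feasible}
A scheme is \emph{feasible} if it has three properties.
\begin{enumerate}[(i)]
\item \emph{Truthful:} when the others report truthfully, doing so is optimal for every agent at every score.
\item \emph{Pareto improving:} each agent's expected utility given her score and the signal is at least her baseline expected utility given her score.
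\item \emph{Stable:} no two agents both strictly prefer each other to their partners, where each computes expected utilities given her own score and the signal.
\end{enumerate}
The \emph{gain} of a scheme is its expected welfare minus that of the baseline. We write $\OPT(R)$ for the supremum of the gain over feasible schemes.
\end{definition}

Conditions (ii) and (iii) are the constraints of Problem~(1) in~\cite{HB}. That paper goes on to replace expected utilities by a ranking of posterior mean types. The two can disagree when types are correlated given the signal, so we keep expected utilities throughout. Our upper bounds do not use stability, and they use (ii) only on average over signals.

For a set of agents, \emph{First Best} picks a welfare-maximizing matching uniformly at random. \emph{Cluster First Best} does this in each cluster, and we write $\FB$ for its gain.

Call a scheme \emph{symmetric} if it matches each cluster internally, runs independently on different clusters, commutes with relabelings within a cluster, and announces only the matching. The next lemma, proved in Appendix~\ref{app:aux}, shows that such schemes need no separate check of stability.

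\begin{lemma}\label{lem:stable}
Let $\rho>0$. Suppose that under a symmetric scheme, each agent's expected utility given her score alone is at least its baseline value. Then the scheme is Pareto improving and stable.
\end{lemma}

\subsection{Finding the Optimal Policy}

If there are $h$ type 1 agents and $m_{10}$ mixed teams, the type 0 agents receive $m_{10}$ in total, and the type 1 agents receive $(1+\rho)h-\rho m_{10}$. Let $W_\theta$ be the change, relative to the baseline, in the expected total utility of type $\theta$ agents. Every scheme thus satisfies
\begin{equation}\label{eq:transfer}
W_1=-\rho W_0,\qquad\text{gain}=(1-\rho)W_0 .
\end{equation}
This lets us summarize a scheme by two functions of one score.

\begin{definition}
A \emph{menu} is a pair of bounded measurable functions $a,b$ on scores, with $a\le1$, such that for all $s\in(0,1)$ and all scores $s'$,
\begin{align}
b(s)-\rho r(s)a(s)&\ge\max\{0,\;b(s')-\rho r(s)a(s')\},\tag{M1}\label{M1}\\
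a(\top)&\le\min\{0,\;a(s')\}\quad\text{if $\top$ is a score},\tag{M2}\label{M2}\\
\EE_1[a]&=\EE_0[b].\tag{M3}\label{M3}
\end{align}
The common value in \eqref{M3} is the \emph{volume} of the menu.
\end{definition}

In the language of trade, a seller with score $s$ hands over a quantity $a(s)$ for a payment $b(s)$. A unit is worth $\rho r(s)$ to her and $r(s)$ to the buyer, who must break even.

\begin{lemma}\label{lem:reduce}
The gain of any truthful, Pareto improving scheme equals $(1-\rho)\sum_kn_kp_k^2$ times the volume of some menu.
\end{lemma}

\begin{proof}
Let $\delta_{i,\theta}(s')$ be the change in agent $i$'s expected utility, relative to the baseline, when she has type $\theta$ and reports $s'$. By independence it does not depend on her true score. A type 1 agent always receives at least $u(1)$. Hence, if $\bar u_i$ is her baseline expected utility,
\[
-\sum_ip_i\delta_{i,1}(s')\le C:=\sum_ip_i\big(\bar u_i-u(1)\big).
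\]
Put $a=-C^{-1}\sum_ip_i\delta_{i,1}\le1$ and $b=\rho C^{-1}\sum_i(1-p_i)\delta_{i,0}$.

At a score $s\in(0,1)$, the benefit of reporting $s'$ is proportional to $(1-p_i)\delta_{i,0}(s')+p_ir(s)\delta_{i,1}(s')$. This is maximized at $s'=s$, where it is nonnegative. Summing over $i$ gives \eqref{M1}. At $\top$ the benefit is $\delta_{i,1}(s')$, which gives \eqref{M2}. By \eqref{eq:transfer}, $\EE_1[a]=-W_1/C=\rho W_0/C=\EE_0[b]$, and the gain is $(1-\rho)C/\rho$ times this volume. Finally, $C=\rho\sum_kn_kp_k^2$.
\end{proof}

For $0<t<1$, define
\begin{equation}\label{eq:V}
c_t(R)=\sup_{0\le s\le1}\big(R(s)-t\,s\,r(s)\big),\qquad\text{and let}\qquad V(R)=\inf_{0<t<\rho}\ \frac{\rho}{\rho-t}\,c_t(R).
\end{equation}
Convexity gives $sr(s)\ge R(s)$, so $0\le c_t(R)\le1-t$ and $0\le V(R)\le1$. The following lemma is proved in Appendix~\ref{app:lemons}.

\begin{lemma}\label{lem:lemons}
\begin{enumerate}[(i)]
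\item Every menu has volume at most $V(R)$.
\item Menus with values in $[0,1]$ attain volumes arbitrarily close to $V(R)$.
\item $V(R)=0$ if and only if $\rho\,s\,r(s)>R(s)$ for all $s\in(0,1]$ with $R(s)>0$.
\end{enumerate}
\end{lemma}

\section{Partially Aware Agents}

\subsection{Concave utilities}

\subsubsection*{The value of persuasion}

To match the upper bound, we must turn a menu into a scheme. Condition \eqref{M3} suggests how. If type 1 agents are selected with probability $a(s)$ and type 0 agents with probability $b(s)$, then being selected is independent of type.

\begin{definition}
Given a menu with values in $[0,1]$, \emph{Pooled First Best} treats each cluster as follows. An agent who reports $s$ is admitted to a pool with probability $a(s)$ if she has type 1, and $b(s)$ if she has type 0. If the pool has odd size, a uniformly random member is removed. The pool is matched by First Best, and the rest of the cluster uniformly at random. Only the final matching is announced.
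\end{definition}

\begin{theorem}\label{thm:value}
Let $\rho<1$. For every awareness curve and all clusters,
\[
(1-\rho)\sum_k\Big(V(R)\,n_k\min\{p_k,1-p_k\}^2-2\sqrt{n_k}\Big)\le\OPT(R)\le(1-\rho)\,V(R)\sum_kn_kp_k^2 .
\]
In particular $\OPT(R)\ge V(R)\,\FB-O(\sqrt{Kn})$, and if all $p_k\le1/2$, then
\[
\OPT(R)=V(R)\,\FB\pm O(\sqrt{Kn}).
\]
For any priors, if some $n_k\ge4$, then $\OPT(R)=0$ if and only if $V(R)=0$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:reduce} and~\ref{lem:lemons}(i). For the lower bound, run Pooled First Best with a menu of volume $v$, and fix a cluster $k$ with prior $p$. A truthful agent is admitted with probability $v$ whatever her type. So, given who is admitted, the types of truthful agents are still independent with mean $p$.

\emph{Feasibility.} An agent who ends up outside the pool receives her baseline expected utility. Let $\delta_\theta$ be the expected change in utility of an admitted agent of type $\theta$. It does not depend on her report. First Best treats the members of a pool symmetrically and has nonnegative gain. Applying \eqref{eq:transfer} to each possible pool and averaging, we get
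\[
p\,\delta_1=-\rho(1-p)\,\delta_0,\qquad\delta_0\ge0 .
\]
At a score $s\in(0,1)$, the benefit of reporting $s'$ is therefore proportional to
\[
(1-p)\,b(s')\,\delta_0+p\,r(s)\,a(s')\,\delta_1=(1-p)\,\delta_0\,\big(b(s')-\rho r(s)a(s')\big).
\]
At $\top$ it is $a(s')\delta_1$, with $\delta_1\le0$. By \eqref{M1} and \eqref{M2}, the truth is optimal and its benefit is nonnegative. The scheme is symmetric, so it is feasible by Lemma~\ref{lem:stable}.

\emph{Gain.} A pool of even size $N$ with $H$ type 1 members and $m_{11}$ `1-1' teams has welfare $2H-2(1-\rho)m_{11}$. Random matching gives $\EE[m_{11}]=Np^2/2$, and First Best gives $m_{11}=(H-N/2)^+$. We have $\EE|H-Np|\le\sqrt N/2$ and $p^2-(2p-1)^+=\min\{p,1-p\}^2$. So the gain $G(N)$ of the pool satisfies
\[
N\min\{p,1-p\}^2-\sqrt N\le\frac{G(N)}{1-\rho}\le N\min\{p,1-p\}^2 .
\]
Now use $N\le n_k$ and $\EE[N]\ge vn_k-1$, and let $v\to V(R)$. The same estimate with $N=n_k$ gives the comparisons with $\FB$. Finally, $G(N)>0$ for $N\ge4$, and such a pool has positive probability if $v>0$ and $n_k\ge4$.
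\end{proof}

Self-agnostic agents have $V=1$ and self-aware agents have $V=0$. The latter recovers the impossibility result of~\cite[Theorem~4]{HB} for concave utilities. We now show that much less awareness suffices.

\subsubsection*{The critical example}

For $\kappa\ge1$, let $R_\kappa(s)=s^\kappa$. These are Lehmann's alternatives~\cite{Lehmann}. For integer $\kappa$, a type 1 agent's score is the largest of $\kappa$ uniform draws.

\begin{theorem}\label{thm:critical}
Let $\rho<1$, with arbitrary priors and cluster sizes.
\begin{enumerate}[(i)]
\item If $\kappa\le1/\rho$, then Cluster First Best is feasible under $R_\kappa$. For $K=1$ it attains the first-best.
\item If $\kappa>1/\rho$, then $\OPT(R_\kappa)=0$. Moreover, $R_\kappa$ is a uniform limit of piecewise linear curves $R$ with $R(1)=1$, $r\le\kappa$ and $\OPT(R)=0$.
\item Suppose some $n_k\ge4$. If $\OPT(R)=0$, then $R$ is at least as informative as $R_{1/\rho}$.
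\end{enumerate}
\end{theorem}

Under the hypothesis of (iii), $R_{1/\rho}$ is thus the greatest lower bound, in Blackwell's order, of the scores that defeat persuasion. Part (iii) comes from the following lemma.

\begin{lemma}\label{lem:extremal}
Let $0<t<1$, $0\le c\le1-t$, and $Q(s)=c+(1-c)s^{1/t}$.
\begin{enumerate}[(i)]
\item If $c_t(R)\le c$, then $R\le Q$.
\item There is an awareness curve $R_{c,t}$ with $c_t(R_{c,t})\le c$ that is linear on an interval $[0,s_0]$ and equals $Q$ on $[s_0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $(R(s)-c)s^{-1/t}$ is locally absolutely continuous on $(0,1]$. Its derivative is
\[
t^{-1}s^{-1-1/t}\big(c-R(s)+tsr(s)\big)\ge0
\]
almost everywhere. So it is at most its value at $1$, which is at most $1-c$.

(ii) Define $s_0$ by $s_0^{1/t}=ct/((1-c)(1-t))$. Then $s_0\le1$ and $Q(s_0)=s_0Q'(s_0)$. The tangent to $Q$ at $s_0$ thus passes through the origin, and following it up to $s_0$ gives an awareness curve. The quantity $R-tsr$ equals $c$ on $[s_0,1]$, and it increases linearly from $0$ to $c$ on $[0,s_0]$.
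\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
(i) Here $\rho r\le1$ and $\top$ is not a score, so $a=b=1$ is a menu. With this menu, Pooled First Best is Cluster First Best.

(ii) We have $\rho sr(s)=\rho\kappa R_\kappa(s)>R_\kappa(s)$ for $s>0$. Lemma~\ref{lem:lemons}(iii) and Theorem~\ref{thm:value} give $\OPT(R_\kappa)=0$.

Next choose $q$ with $1<q<(1-1/\kappa)/(1-\rho)$. Let $R$ be the maximum of $0$ and the tangents to $R_\kappa$ at $1,q^{-1},\dots,q^{-J}$. If $R(s)>0$, then just to the left of $s$ the curve follows the tangent at some point $\tau$ with $s\le q\tau$. Hence
\[
R(s)/r(s)=s-(1-1/\kappa)\tau<\rho s,
\]
and again $\OPT(R)=0$. These curves converge to $R_\kappa$ as $q\to1$ and $q^{-J}\to0$.

(iii) By Theorem~\ref{thm:value}, $V(R)=0$. Lemma~\ref{lem:lemons}(iii) then gives $c_\rho(R)=0$, and Lemma~\ref{lem:extremal}(i) gives $R(s)\le s^{1/\rho}$.
\end{proof}

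The converse of (iii) is false, because more self-knowledge can restore persuasion.

\begin{example}
The class in the introduction has $\rho=2/3$ and curve $R_2$, so no gain is possible. The curve $R(s)=\frac43(s-\frac13)^+$ lies below $R_2$ and is therefore more informative. Yet taking $s=1$ in \eqref{eq:V} shows that $V(R)\ge8/9$.
\end{example}

Reports are essential for (iii). A scheme that ignores them yields a constant menu $a=b$ in Lemma~\ref{lem:reduce}. By \eqref{M2}, any positive probability of $\top$ then rules out a gain.

\subsubsection*{The worst case at each level of awareness}

Let $V_{\min}(\Delta)=\inf\{V(R):\TV(R)\le\Delta\}$. Fix $K$ and the priors, and let $n\to\infty$. By Theorem~\ref{thm:value}, the principal can secure this fraction of $\FB$ for every curve with $\TV(R)\le\Delta$. If all $p_k\le1/2$, no larger fraction can be guaranteed.

\begin{theorem}\label{thm:frontier}
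For $\rho<1$ and $0\le\Delta\le1$,
\[
V_{\min}(\Delta)=\inf_{0<t<\rho}\ \frac{\rho}{\rho-t}\ \sup_{0\le z<1}\frac{(z^t-z-\Delta)^+}{1-z}.
\]
Let $w=\rho^{1/(1-\rho)}$ and $\Delta^*=(1-\rho)\rho^{\rho/(1-\rho)}$. Then $V_{\min}(\Delta)=0$ for $\Delta>\Delta^*$, whereas
\[
V_{\min}(\Delta)\ge V_{\min}(\Delta^*)=\frac{w\ln(1/w)}{1-w}>0\qquad\text{for }\Delta\le\Delta^* .
\]
\end{theorem}

\begin{proof}
Write $c(t,\Delta)$ for the inner supremum. Since $z^t\le1-t(1-z)$, it is at most $1-t$. Substituting $s=z^t$ shows that, for $c\ge0$,
\begin{equation}\label{eq:fit}
c+(1-c)s^{1/t}\ge s-\Delta\ \text{ for all }s\in[0,1]\quad\Longleftrightarrow\quad c\ge c(t,\Delta).
\end{equation}
If $\TV(R)\le\Delta$, then $R(s)\ge s-\Delta$. Lemma~\ref{lem:extremal}(i) and \eqref{eq:fit} give $c_t(R)\ge c(t,\Delta)$ for every $t$, which proves one inequality.

For the other, fix $t<\rho$ and take $R=R_{c,t}$ with $c=c(t,\Delta)$. Then $s-R(s)\le\Delta$ holds on $[s_0,1]$ by \eqref{eq:fit}, and on $[0,s_0]$ by linearity. Also $V(R)\le\rho c/(\rho-t)$. This proves the formula.

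The function $z^\rho-z$ has a unique maximum on $[0,1]$, at $z=w$, with value $\Delta^*$. Moreover $z^t\to z^\rho$ uniformly as $t\uparrow\rho$. So if $\Delta>\Delta^*$, then $c(t,\Delta)=0$ for $t$ close to $\rho$.

Now let $\Delta=\Delta^*$. Taking $z=w$ and using $\rho w^\rho=w$, we get for every $t<\rho$
\[
\frac{\rho\,c(t,\Delta^*)}{\rho-t}\ge\frac{\rho}{1-w}\cdot\frac{w^t-w^\rho}{\rho-t}\ge\frac{w\ln(1/w)}{1-w}.
\]
As $t\uparrow\rho$, the set of $z$ with $z^t-z>\Delta^*$ is eventually contained in any neighborhood of $w$. On that set,
\[
z^t-z-\Delta^*\le z^t-z^\rho\le(\rho-t)\,z^t\ln(1/z).
\]
So the lower bound is attained in the limit. Finally, $V_{\min}$ is nonincreasing by definition.
\end{proof}

For $\rho=2/3$ we get $\Delta^*=4/27$, which is an accuracy of $31/54$. The guarantee there is $\frac8{19}\ln\frac{27}8\approx0.512$, as claimed in the introduction.

\subsection{Convex utilities}\label{sec:convex}

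When $\rho>1$ the principal wants to separate the types, and type 0 agents bear the cost. Let $\bar R$ be the awareness curve of the same score with the names of the two types exchanged, so that $\TV(\bar R)=\TV(R)$. Let $\bar V$ be the quantity $V$ of \eqref{eq:V} computed from $\bar R$ and $1/\rho$.

\begin{theorem}\label{thm:convex}
Let $\rho>1$. For every awareness curve and all clusters,
\[
\bar V\sum_kn_kp_k(1-p_k)-2K\le\frac{\OPT(R)}{\rho-1}\le\bar V\sum_kn_kp_k(1-p_k).
\]
Theorems~\ref{thm:critical} and~\ref{thm:frontier} hold with $\bar R$, $\bar V$ and $1/\rho$ in place of $R$, $V$ and $\rho$.
\end{theorem}

\begin{proof}
Identity \eqref{eq:transfer} now reads $W_0=-W_1/\rho$, with gain $(1-1/\rho)W_1$. The preceding proofs therefore apply with the types exchanged, and only two quantities change.

In Lemma~\ref{lem:reduce}, a type 0 agent has baseline utility $p_i$ and receives at least $0$. So $C=\sum_ip_i(1-p_i)$, and the gain is $(\rho-1)C$ times the volume. In Theorem~\ref{thm:value}, First Best leaves at most one mixed team in a pool. So $G(N)\ge(\rho-1)(Np(1-p)-1)$, and again $G(N)>0$ for $N\ge4$.
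\end{proof}

\section{Hidden Clusters}

In the model proposed in~\cite[Section~6]{HB}, all agents look alike in public, and each privately knows which component of a mixture she comes from. This is the case of $K=1$, with prior $p$, and a piecewise linear $R$. An agent's belief $x=\PP[\theta_i=1\mid s_i]$ takes finitely many values, which we call \emph{hidden clusters}.

Define the \emph{loss} as the shortfall from first-best welfare per agent, in the limit $n\to\infty$. Running First Best in each hidden cluster, regardless of incentives, has loss
\[
L_C=(1-\rho)\big(\EE[(2x-1)^+]-(2p-1)^+\big).
\]
Whether the principal can beat this benchmark depends on whether she sees the hidden clusters. If she does, truthfulness is dropped from Definition~\ref{def:feasible}.

\begin{theorem}\label{thm:hidden}
Let $\rho<1$ and $K=1$, and let $R$ be piecewise linear.
\begin{enumerate}[(i)]
\item If the principal observes the hidden clusters, the optimal loss is
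\[
(1-\rho)\big(\EE[f_0(x)]-(2p-1)^+\big)^+,\qquad\text{where }f_0(x)=\Big(px-\frac{(1-p)(1-x)}{\rho}\Big)^+.
\]
This is at most $L_C/2$, and the factor $1/2$ cannot be improved.
\item If she does not, then for every $p<\rho/(1+\rho)$ there is such a curve with $L_C=0$ for which the optimal loss is $(1-\rho)p^2$, the loss of the baseline.
\end{enumerate}
\end{theorem}

The function $f_0$ has a simple meaning. Even if an agent is promised a strong partner whenever she is weak, she must be in a `1-1' team with probability at least $f_0(x)$ to match her baseline. The proof is in Appendix~\ref{app:hidden}.

\section{Teams of arbitrary size}\label{sec:teams}

The example is not special to pairs. Consider teams of size $d\ge3$, with $d$ dividing $n$, and let $u(h)=h/(h+\eta)$ for some $\eta>0$. This is the chance of winning a lottery contest against an outside rival of strength $\eta$. With $\rho=\eta/(\eta+d)$, we have
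\begin{equation}\label{eq:team}
h\,u(h)+\rho\,(d-h)\,u(h)=(1-\rho)\,h,
\end{equation}
so \eqref{eq:transfer} still holds. As in~\cite[Section~5]{HB}, we require \emph{group stability}: no team can replace one member by an outsider so that the outsider and all remaining members strictly benefit.

\begin{theorem}\label{thm:teams}
Let $K=1$, and fix $d\ge3$, $\eta$, $p$ and $R$, with $u$ and $\rho$ as above.
\begin{enumerate}[(i)]
\item If $V(R)=0$, then $\OPT(R)=0$ for every $n$. This covers $R_\kappa$ for $\kappa>1+d/\eta$.
\item If $R=R_\kappa$ with $\kappa\le1+d/\eta$, then First Best is feasible for all large $n$.
\item $\liminf_{n\to\infty}\OPT(R)/\FB\ge V(R)$. If $p\le1/d$, the ratio converges to $V(R)$.
\end{enumerate}
\end{theorem}

The new difficulty is stability, since an outsider may want to join a team that is likely to be balanced. We show in Appendix~\ref{app:teams} that its members turn her down.

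\section{Discussion}

The impossibility result of~\cite{HB} does not need agents to know their abilities. It can set in at an explicit level of informativeness, and no earlier. For nearly linear utilities that level is low, since $\Delta^*\sim(1-\rho)/e$ as $\rho\to1$. A principal who hands out noisy private feedback before teams form may therefore lose the whole benefit of persuasion.

Two questions remain. For concave utilities with some priors above $1/2$, Theorem~\ref{thm:value} decides whether any gain is possible, but its bounds on the size of the gain do not match. For larger teams, our argument relies on \eqref{eq:team} and does not cover general utilities.

\appendix

\section{Proof of Lemma~\ref{lem:lemons}}\label{app:lemons}

Let $D(s)=R(s)-\rho sr(s)$. This function is upper semicontinuous on $[0,1]$, at most $1$, and finite except possibly at $s=1$. Substituting $\lambda=t/(\rho-t)$ in \eqref{eq:V} gives
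\begin{equation}\label{eq:dual}
V(R)=\inf_{\lambda>0}\ \sup_{0\le s\le1}\big(R(s)+\lambda D(s)\big).
\end{equation}

\paragraph{Part (i).}
Given a menu, let $U(z)=\max\{0,\sup_{s'}(b(s')-za(s'))\}$. This function is convex, Lipschitz and nonnegative. By \eqref{M1}, for $s\in(0,1)$ we have $U(\rho r(s))=b(s)-\rho r(s)a(s)$, and $-a(s)$ is a subgradient of $U$ at $\rho r(s)$.

For $y\in(0,1)$, let $\tau_y=\sup\{s\in(0,1):a(s)>y\}$, with $\sup\emptyset=0$. Put $A=\int_0^1a(s)r(s)\,ds$. By \eqref{M2} and $a\le1$,
\begin{equation}\label{eq:A}
\EE_1[a]\le A\le\int_0^1R(\tau_y)\,dy .
\end{equation}

Suppose that $0\le z<\rho r(\tau_y)$ and that $U'(z)$ exists. Since $r$ is left-continuous, some $s$ has $a(s)>y$ and $\rho r(s)>z$. Convexity then gives $-U'(z)\ge a(s)>y$. So for almost every $z$ with $0\le z<\bar z:=\sup_y\rho r(\tau_y)$,
\[
-U'(z)\ge\int_0^1\mathbf 1\{z<\rho r(\tau_y)\}\,dy .
\]
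Integrating over $\rho r(s)\le z<\bar z$ and using $U\ge0$, we obtain
\[
b(s)-\rho r(s)a(s)\ge\rho\int_0^1\big(r(\tau_y)-r(s)\big)^+dy .
\]
Now average over $s$, using $\int_0^1(r(\tau)-r(s))^+ds=\tau r(\tau)-R(\tau)$:
\[
\EE_0[b]\ge\rho A+\rho\int_0^1\big(\tau_yr(\tau_y)-R(\tau_y)\big)\,dy .
\]
Together with \eqref{M3} and \eqref{eq:A}, this bounds the volume, for every $\lambda>0$, by
\begin{align*}
(1+\lambda)\EE_1[a]-\lambda\EE_0[b]&\le(1+\lambda-\lambda\rho)A-\lambda\rho\int_0^1\big(\tau_yr(\tau_y)-R(\tau_y)\big)\,dy\\
&\le\int_0^1\big(R(\tau_y)+\lambda D(\tau_y)\big)\,dy .
\end{align*}
The claim follows from \eqref{eq:dual}.

\paragraph{Part (ii).}
We first find a finitely supported distribution $\mu$ on $[0,1]$ such that $\bar D:=\int D\,d\mu\ge0$ and $v:=\int R\,d\mu\ge V(R)-\varepsilon$.

If $D$ is positive somewhere, maximize the second coordinate over the convex hull of the finite points $(D(s),R(s))$, subject to the first coordinate being nonnegative. Slater's condition holds, so the supremum equals its Lagrangian dual. That dual is \eqref{eq:dual}; omitting $\lambda=0$ is harmless because $D\le1$.

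If $D\le0$ everywhere, let $s_\lambda$ maximize $R+\lambda D$. Then $R(s_\lambda)\ge V(R)$ and $D(s_\lambda)\ge-1/\lambda$. A limit point $\tau$ as $\lambda\to\infty$ satisfies
\begin{equation}\label{eq:tau}
R(\tau)\ge V(R),\qquad D(\tau)\ge0,
\end{equation}
and we take $\mu$ to be the point mass at $\tau$.

Now set $a(\top)=0$, $b(\top)=\bar D$, and
\[
a(s)=\mu([s,1]),\qquad b(s)=\bar D+\rho\int_{[s,1]}r\,d\mu\qquad\text{for }s\in(0,1).
\]
Then $b(s')-\rho r(s)a(s')=\bar D+\rho\int_{[s',1]}(r(\tau)-r(s))\,d\mu(\tau)$, where the integral is empty for $s'=\top$. Since $r$ is nondecreasing, this is maximized at $s'=s$, where it is nonnegative. So \eqref{M1} holds, and \eqref{M2} is clear. Also $\EE_1[a]=v$ and $\EE_0[b]=\bar D+\rho\int\tau r(\tau)\,d\mu=v$.

It remains to check that $b\le1$. Averaging \eqref{M1} over $s$ gives $(1-\rho)v\ge b(s')-\rho R(1)a(s')\ge b(s')-\rho$. Since $v\le1$, we get $b(s')\le1$.

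\paragraph{Part (iii).}
If $R(s)>0$ and $D(s)\ge0$ for some $s$, then $V(R)\ge R(s)>0$ by \eqref{eq:dual}. Otherwise $D\le0$ everywhere, and the point $\tau$ in \eqref{eq:tau} must have $R(\tau)=0$. Hence $V(R)=0$. \qed

\section{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}

We need a more flexible construction than Pooled First Best.

\begin{lemma}\label{lem:implement}
Let $K=1$ and $0<\varepsilon<1$. Let $\alpha_0,\alpha_1$ be measurable maps from scores to $[0,1]$ with $p\,\EE_1[\alpha_1]+(1-p)\,\EE_0[\alpha_0]=p$. For all large even $n$, there is a symmetric scheme, using the true scores, under which an agent of type $\theta$ and score $s$ has a type 1 partner with probability exactly $(1-\varepsilon)\alpha_\theta(s)+\varepsilon p$.
\end{lemma}

\begin{proof}
By first mixing $\alpha_0$ and $\alpha_1$ slightly with $p$, we may assume that they take values in $(0,1)$. Give each agent a label $(\theta,y)$, where $y$ is drawn from $\mathrm{Ber}(\alpha_\theta(s))$. The labels are independent, with a common law $\nu$ of full support on $\{0,1\}^2$. By hypothesis, $\nu(1,0)=\nu(0,1)$.

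Let $\mathcal C_n$ be the set of joint laws of the labels of a uniformly random agent and her partner, over all randomized rules that match according to labels. Randomly relabeling the agents makes any rule symmetric without changing this law. The set $\mathcal C_n$ is convex, and lies in the affine space $\mathcal A$ of symmetric $4\times4$ matrices with row sums $\nu$.

Let $\pi\in\mathcal A$ be the law that always pairs $(\theta,y)$ with $(y,\theta)$. Forming as many such pairs as possible gives laws $\pi_n\in\mathcal C_n$, and $\pi_n\to\pi$ by the law of large numbers.

Next take a fixed matching, whose law is $\nu\otimes\nu$, and group its teams into $\lfloor n/4\rfloor$ blocks of two. Fix labels $z\ne z'$. Whenever a block shows $(z,z),(z',z')$, re-pair it as $(z,z'),(z,z')$. This subtracts
\[
\tfrac2n\lfloor n/4\rfloor\,\nu(z)^2\nu(z')^2\,(e_z-e_{z'})(e_z-e_{z'})^{\mathsf T}
\]
from the law, and the reverse operation adds the same matrix. These six matrices span the symmetric matrices with zero row sums. So for $n\ge4$, the set $\mathcal C_n$ contains a ball in $\mathcal A$ around $\nu\otimes\nu$ whose radius does not depend on $n$. For large $n$ it follows that
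\[
(1-\varepsilon)\pi+\varepsilon\,\nu\otimes\nu=(1-\varepsilon)\pi_n+\varepsilon\Big(\nu\otimes\nu+\tfrac{1-\varepsilon}{\varepsilon}(\pi-\pi_n)\Big)\in\mathcal C_n .
\]
Under this law, an agent with label $(\theta,y)$ has a type 1 partner with probability $(1-\varepsilon)y+\varepsilon p$.
\end{proof}

\paragraph{Part (i).}
For a uniformly random agent with belief $x$, let $f(x)$ be the probability that she and her partner both have type 1. Let $g(x)$ be the probability that only her partner does. Welfare per agent is $2p-(1-\rho)\EE[f]$. Every Pareto improving scheme satisfies
\begin{equation}\label{eq:fg}
0\le f\le x,\qquad0\le g\le1-x,\qquad\rho f+g\ge p(\rho x+1-x),\qquad\EE[f+g]=p .
\end{equation}
These constraints imply $f\ge f_0$ and $\EE[f]\ge2p-1$.

To attain the larger of the two bounds, start from $f=f_0$ and $g=p(\rho x+1-x)-\rho f_0$. The first three constraints hold, and $f+g\le p$ because $f_0\le px$. Continuously raise $g$ to $1-x$, then raise $f$ to $x$, and stop when $\EE[f+g]=p$. If we stop in the first phase, then $\EE[f]=\EE[f_0]$. Otherwise $\EE[f]=2p-1$.

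Apply Lemma~\ref{lem:implement} with $\alpha_1=f/x$ and $\alpha_0=g/(1-x)$, reading $0/0$ as $p$. These depend on the score only through $x$. An agent with belief $x$ benefits by $(1-\varepsilon)(\rho f+g-p(\rho x+1-x))\ge0$, so Lemma~\ref{lem:stable} gives feasibility. Under First Best, $\EE[f]\to(2p-1)^+$. Letting $\varepsilon\to0$ proves the formula for the loss.

Since $\rho<1$,
\[
f_0(x)\le(p+x-1)^+\le\tfrac12(2p-1)^++\tfrac12(2x-1)^+ ,
\]
so the loss is at most $L_C/2$. When $x$ is uniform on $\{0,1\}$, the loss is $(1-\rho)/4$ and $L_C=(1-\rho)/2$.

\paragraph{Part (ii).}
Choose $\kappa$ with $1/\rho<\kappa<(1-p)/p$, and take a piecewise linear curve from Theorem~\ref{thm:critical}(ii). Every belief is below $1/2$, so $L_C=0$. Since $\OPT(R)=0$, the optimal loss is that of the baseline. \qed

\section{Proof of Theorem~\ref{thm:teams}}\label{app:teams}

\paragraph{Gains.}
First Best now spreads the type 1 agents as evenly as possible. On $N$ agents, $H$ of them of type 1, its welfare is $N\hat u(dH/N)$, where $\hat u$ is the piecewise linear interpolation of $u$. Its gain is therefore $\gamma N+O(\sqrt N)$, where $\gamma=\hat u(dp)-\EE[u(\mathrm{Bin}(d,p))]>0$.

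Apart from its last sentence, the proof of Lemma~\ref{lem:reduce} used only \eqref{eq:transfer} and the lower bound $u(1)$ on a type 1 agent's utility. Hence $\OPT(R)\le V(R)(1-\rho)C/\rho$, which proves (i). If $p\le1/d$, then under First Best all but $O(\sqrt n)$ type 1 agents, in expectation, receive exactly $u(1)$. So $W_1=-C+O(\sqrt n)$ and $\FB=(1-\rho)C/\rho-O(\sqrt n)$. This gives the upper bound in (iii).

Now fix a menu with values in $[0,1]$ and volume $v>0$. Run Pooled First Best, removing random members until the pool size is a multiple of $d$. As in Theorem~\ref{thm:value}, the scheme is truthful, every score has a nonnegative benefit, and the gain is $v\gamma n-O(\sqrt n)$. By symmetry the benefit does not depend on the announced partition, so the scheme is Pareto improving. Parts (ii) and (iii) follow once we prove group stability for large $n$; for (ii), take $a=b=1$.

\paragraph{Group stability.}
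We show that no agent $\ell$ benefits when a teammate $i$ is replaced by an outsider $j$. By symmetry we may average over the partition and take $i$ and $j$ uniformly at random.

If $\ell$ is not admitted, her team is chosen independently of the others' types, and the expected change in her utility is zero. If she is admitted and has type $\theta$, call the expected change $X^n_\theta$. At a score $s\in(0,1)$, her benefit is proportional to
\[
p\,r(s)a(s)X_1^n+(1-p)\,b(s)X_0^n .
\]
At $\top$ it is zero, since $a(\top)=0$. By \eqref{M1}, $0\le\rho r(s)a(s)\le b(s)$. So it suffices to show that the limits $X_\theta=\lim_nX_\theta^n$ satisfy
\[
X_0<0\qquad\text{and}\qquad X:=pX_1+\rho(1-p)X_0<0 .
\]
By the law of large numbers, these limits exist and are computed in the following model. The team has $H\in\{h_0,h_0+1\}$ type 1 members, where $h_0=\lfloor dp\rfloor$ and $\EE[H]=dp$. They occupy uniformly random positions, and $\theta_j\sim\mathrm{Ber}(p)$ is independent of the team. Among laws on $\{0,\dots,d\}$ with mean $dp$, the law of $H$ uniquely maximizes the expectation of any strictly concave function.

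In particular $\mathrm{Var}(H)<dp(1-p)$, so teammates' types are negatively correlated. By concavity of $u$,
\[
X_0\le\big(u(h_0+1)-u(h_0)\big)\big(p-\EE[\theta_i\mid\theta_\ell=0]\big)<0 .
\]

To bound $X$, weight an agent's utility by $1$ if she has type 1 and by $\rho$ otherwise. By \eqref{eq:team}, the team's expected weighted total is $(1-\rho)dp$, both before and after the replacement. Before it, each member expects $(1-\rho)p$. After it, each remaining member expects $(1-\rho)p+X$, and the newcomer expects $\EE[\psi(H)]$, where
\[
\psi(h)=\frac{h\,\varphi(h-1)+(d-h)\,\varphi(h)}{d},\qquad\varphi(y)=p\,u(y+1)+\rho(1-p)\,u(y).
\]
Terms with a zero coefficient are omitted. Thus $(d-1)X=(1-\rho)p-\EE[\psi(H)]$.

In a team of independent agents the replacement changes nothing, so $\EE[\psi(\mathrm{Bin}(d,p))]=(1-\rho)p$. Writing $\nabla^2$ for the central second difference, we have for $1\le h\le d-1$
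\[
d\,\nabla^2\psi(h)=(h-1)\,\nabla^2\varphi(h-1)+(d-h-1)\,\nabla^2\varphi(h)<0,
\]
because $\varphi$ is strictly concave and $d\ge3$. So $\psi$ is strictly concave, $\EE[\psi(H)]>(1-\rho)p$, and $X<0$. \qed

\section{Auxiliary Proofs}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix an agent $i$ in cluster $k$ and her score, and let $U^\emptyset$ be her baseline expected utility. The relabelings within clusters that fix $i$ act transitively on the possible matchings. They also act transitively on pairs consisting of a matching and a non-partner of $i$ in her cluster. So, given the announced matching, she expects some utility $U$ from her partner and some utility $\tilde U$ from any other agent in her cluster, and neither number depends on the matching. By hypothesis $U\ge U^\emptyset$, so the scheme is Pareto improving.

A fixed agent $j\ne i$ in her cluster is her partner with probability $1/(n_k-1)$. Before the announcement, a team with $j$ is worth $U^\emptyset$ to her. Hence
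\[
(n_k-1)\,U^\emptyset=U+(n_k-2)\,\tilde U,
\]
and $\tilde U\le U^\emptyset\le U$ whenever the cluster contains a non-partner.

If $j$ is in another cluster, then by symmetry and independence $\theta_j$ is independent of $(\theta_i,s_i)$ and the matching, taken together. When $p_j\le p_i$, a team with $j$ is therefore worth at most $U^\emptyset$ to agent $i$. So in any pair of non-partners, the agent with the weakly higher prior does not benefit from deviating, whatever her score.
\end{proof}

\end{document}
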